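# A hybrid projection algorithm with subquadratic memory for nonmonotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Lipschitz variational inequality on a closed convex subset of the unit ball of $\mathbb R^n$, and assume only that the Minty variational inequality has a solution. The extragradient method reaches residual $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations. Cutting plane methods are much faster, but store about $n^2$ numbers. We show that the exponent $2$ can be made arbitrarily small with subquadratic memory. For small $\alpha>0$, large $n$ and $\varepsilon\ge\exp(-n^\alpha)$, a randomized algorithm with $n^{2-\alpha}$ bits of memory needs only $n^{O(1/\alpha^2)}\varepsilon^{-O(\alpha)}$ exact evaluations. Its read-only random tape is not counted as memory, and computation between evaluations is free. The same bound holds for convex feasibility with any separation oracle that always gives the same answer at the same point.

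**Key words.** Variational inequality, Minty solution, Memory, Oracle complexity.

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:C\to\mathbb R^n$ be continuous. The problem $\mathrm{VI}(F,C)$ asks for $x\in C$ with

$$\langle F(x),y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

In place of monotonicity, we assume that some $x^*\in C$ solves the Minty variational inequality

$$\langle F(y),y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$

This covers solvable pseudomonotone problems, and quasimonotone problems with a nontrivial solution [2].

Under (1.2), each evaluation of $F$ gives a half-space containing $x^*$. Methods differ in how many of these cuts they remember. The double projection method of Ye and He [2] and the projection-proximal point algorithm of Lei and He [1] keep all of them, which makes the whole sequence converge. The ellipsoid method of [4] summarizes them in an $n\times n$ matrix and, for Lipschitz $F$, is polynomial in $n$ and $\log(1/\varepsilon)$. The extragradient method keeps none and uses $O(\varepsilon^{-2})$ evaluations [3]. We ask whether the exponent $2$ can be lowered without quadratic memory.

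Woodworth and Srebro [5] raised the corresponding question for convex minimization, where lower bounds were proved in [6, 7]. For separation oracles, Blanchard, Zhang and Jaillet [8] obtained about $n^2/p$ stored numbers with $O((n/p)\log(1/\varepsilon))^p$ queries. With $n^{2-\alpha}$ bits and $\varepsilon\ge\exp(-n^\alpha)$, this is worse than $\varepsilon^{-2}$. Blanchard [9] proved that deterministic algorithms with subquadratic memory need polynomially many queries in $1/\varepsilon$ when the oracle may change its answers over time; see also [10]. To our knowledge, no method with subquadratic memory was known to improve the exponent $2$ in this range, either under (1.2) or for general separation oracles.

We prove that, for small $\alpha>0$, large $n$ and $\varepsilon\ge\exp(-n^\alpha)$, both problems can be solved with

$$n^{2-\alpha}\ \text{bits}\qquad\text{and}\qquad n^{O(1/\alpha^2)}\,\varepsilon^{-O(\alpha)}\ \text{queries}.\tag{1.3}$$

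The algorithm uses a free read-only random tape, and it needs the oracle to be a fixed function of the query point. Thus, for every $\eta>0$, there is $\alpha>0$ such that $n^{2-\alpha}$ bits and $\varepsilon^{-\eta}$ queries suffice whenever $1/\varepsilon$ is superpolynomial in $n$ and at most $\exp(n^{o(1)})$. The result also applies to the exact proximal step of [1], without a Lipschitz condition.

The idea is to store points from which cuts can be recomputed. That a fixed oracle allows old cuts to be read again was observed in [9, Section 3.1], as an obstacle to lower bounds. The difficulty is to find, for an arbitrary oracle, few vectors that regenerate many independent cuts. We query the oracle under Gaussian noise and lower the noise, in stages, along the directions that it returns. This yields either a much deeper cut or a family of Gaussian distributions that can all be imitated near one subspace of small dimension. The recomputed cuts define a change of variables, and the construction is then repeated.

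Section 2 describes the model and collects five lemmas. Section 3 presents the algorithms and proves (1.3).

## 2. Preliminaries

We write $\Pi_Y$ for the projection onto $Y$, and $Y\ominus Z$ for the orthogonal complement of a subspace $Z$ in $Y$. The natural residual is $r(x):=x-\Pi_C(x-F(x))$.

**Definition 2.1.** An *algorithm with $M$ bits* keeps only an $M$-bit state between two queries [5]. Each query is a function of the state and of a read-only random tape. The next state is a function of the state, the tape and the answer. As in [6], the tape is not counted as memory. We let it contain independent Gaussian variables.

**Definition 2.2.** An *$\varepsilon$-cut oracle* is a fixed map that assigns to each $x\in\mathbb R^n$ either the word "stop" or a vector $g(x)$ with $\|g(x)\|\le1$. There must be a point $x^*$ with $\|x^*\|\le1$ such that

$$\langle g(x),x-x^*\rangle\ge\varepsilon\quad\text{whenever the answer at $x$ is not ``stop''.}\tag{2.1}$$

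A fixed separation oracle, with unit normals, for a subset of the unit ball containing a ball of radius $\varepsilon$ is an example.

**Proposition 2.1.** Let $C$ be a known closed convex subset of the unit ball, and assume (1.2). An $(\varepsilon/16)$-cut oracle is available in each of the following cases.

(a) $F$ is $1$-Lipschitz and $\|F\|\le1$. A query $v$ costs at most two evaluations and $O(n\log(n/\varepsilon))$ extra bits, and "stop" means $\|r(\Pi_Cv)\|\le\varepsilon$.

(b) We can evaluate a fixed map $x\mapsto y(x)$ on $C$ with $y(x)=\Pi_C(x-\beta F(y(x)))$, where $\beta>0$. A query $v$ costs at most one evaluation, and "stop" means $\|x-y(x)\|\le\varepsilon$ for $x=\Pi_Cv$.

*Proof.* Put $x=\Pi_Cv$. If $\|v-x\|\ge\varepsilon/16$, return $(v-x)/\|v-x\|$. Otherwise, unless the stopping test holds, it suffices to find a unit vector $g$ with $\langle g,x-x^*\rangle\ge\varepsilon/8$.

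In case (b), the projection inequality and (1.2) give $\langle x-y(x),y(x)-x^*\rangle\ge0$. So the direction of $x-y(x)$ works.

In case (a), let $f$ be $F(x)$ rounded to accuracy $\varepsilon/100$, and set

$$x'=\Pi_C(x-f/2),\qquad d=x-x'-(f-F(x'))/2.$$

The same two inequalities give $\langle d,x'-x^*\rangle\ge0$. Since $\|r(x)\|\le2\|x-\Pi_C(x-F(x)/2)\|$, the number $e:=\|x-x'\|$ is at least $0.49\varepsilon$. Also $\|f-F(x')\|\le1.1e$. Hence $\langle d,x-x^*\rangle\ge0.45e^2$ and $\|d\|\le1.55e$, and $d/\|d\|$ works. □

The first lemma is an accuracy certificate in the sense of [11].

**Lemma 2.1.** Let $Y$ be a subspace of dimension $k$, and let $\sigma>0$ and $0<\tau<1$. There is a rule that requests at most $1+\lceil3k\ln(2/\tau)\rceil$ points $v_i\in Y$ with $\|v_i\|\le\sigma$, receives arbitrary vectors $h_i$ with $\|h_i\|\le1$, and then gives a convex combination $\bar h=\sum\lambda_ih_i$ with

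$$\sum\lambda_i\langle h_i,v_i\rangle+\sigma\|\Pi_Y\bar h\|\le\sigma\tau.\tag{2.2}$$

*Proof.* Let $v_i$ be the centroid of the part of the $\sigma$-ball of $Y$ on which $\langle h_l,v_l-v\rangle\ge0$ for all $l<i$. If $\Pi_Yh_i=0$, take $\bar h=h_i$. Otherwise each step multiplies the volume by at most $1-1/e$ [12].

Suppose that a point of the ball satisfied $\langle h_i,v_i-v\rangle>\sigma\tau$ for all $i$. Then a copy of the ball scaled by $\tau/2$ would survive all cuts, contrary to the volume bound. The minimax theorem now gives (2.2). □

The next lemma is the determinant argument used for the eluder dimension [13].

**Lemma 2.2.** Let $n$ be large, $N\le\sqrt n$ and $0<\tau\le1$. Suppose that $\|h_i\|\le1$, $\|e_i\|=1$ and $\langle h_i,e_i\rangle\ge\tau$ for $i\le N$, and that $\langle h_i,e_l\rangle=0$ for $i<l$. If every $h_i$ is within $4\tau/n$ of a subspace $W$, then $N\le\dim W\cdot\log_2(n^3/\tau^2)$.

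*Proof.* Put $\tau'=4\tau/n$, $\tilde h_i=\Pi_Wh_i$ and $G_l=\tau'^2I+\sum_{i<l}\tilde h_i\tilde h_i^\top$. Then $e_l^\top G_le_l\le N\tau'^2\le\tau^2/4$ and $\langle\tilde h_l,e_l\rangle\ge\tau/2$. By the Cauchy–Schwarz inequality, $\tilde h_l^\top G_l^{-1}\tilde h_l\ge1$, so $\det G_{l+1}\ge2\det G_l$. Therefore $2^N\le(1+N/\tau'^2)^{\dim W}$. □

**Lemma 2.3.** Let $\log_2n\le b\le n$, and let $A=aI+a'\sum_{i\le N}g_ig_i^\top$ with $a,a'>0$ and $N\le n^3$. Suppose that $a$, $a'$ and the coordinates of the $g_i$ and of $v$ are fixed-point numbers with $O(b)$ bits, and that a subroutine produces any requested $g_i$. Then $v^\top A^{-1}v$ and any coordinate of $A^{-1}v$ can be computed exactly with $O(nb)$ extra bits and $n^{O(1)}$ calls.

*Proof.* By Cramer's rule and the identity $1+v^\top A^{-1}v=\det(A+vv^\top)/\det A$, it suffices to compute determinants of integer matrices with $O(b)$-bit entries. Multiplying such a matrix by a vector takes one pass over the $g_i$.

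Modulo a prime larger than $n$, the traces of the first $n$ powers need $n^2$ such products and $O(n)$ stored residues. Newton's identities give the determinant from the traces, as in [14]. The determinant has $O(nb)$ bits, so Chinese remaindering over $O(nb)$ primes of polynomial size recovers it. □

**Lemma 2.4.** If $\delta^2I\preceq\Gamma\preceq(1+1/n)\delta^2I$ and $\|a-a'\|\le\delta/\sqrt n$, then the density of $N(a,\Gamma)$ on $\mathbb R^n$ is at most $5$ times that of $N(a',\Gamma')$, where $\Gamma'=(1+2/n)\delta^2I$.

*Proof.* The maximum of the ratio is

$$(\det\Gamma'/\det\Gamma)^{1/2}\exp\big(\tfrac12(a-a')^\top(\Gamma'-\Gamma)^{-1}(a-a')\big)\le e^{3/2}.\qquad\square$$

The last lemma passes from points near a random subspace to independent Gaussian points. It uses the smooth dependence on the noise parameter, an idea familiar from [15]. Matrices carry the trace inner product and the Frobenius norm $\|\cdot\|_F$.

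**Lemma 2.5.** Let $\mathcal G$ and $u$ be standard Gaussian vectors and $\omega$ a random element, all independent. For each $\omega$, let $T_\omega$ be a linear map with $T_\omega T_\omega^\top=I$, and let $M_\omega$ be a measurable matrix-valued function with $\|M_\omega\|_F\le1$. Suppose that, for independent copies $\omega,\omega'$,

$$\Pr\big(\|T_\omega T_{\omega'}^\top\|>\gamma\big)\le p,\qquad 0<\gamma\le1/16,\quad 0<p<1.$$

Let $\|Q(\mathcal G)\|_F\le\sqrt n$ and

$$\psi(\theta):=\mathbb E\big\langle Q(\mathcal G),M_\omega\big(\theta T_\omega\mathcal G+\sqrt{1-\theta^2}\,u\big)\big\rangle .$$

Then, for every integer $d\ge1$ and every $0<\kappa<1$,

$$|\psi(0)|\le(d/\kappa)^d\Big(\sup_{1-\kappa\le\theta\le1}|\psi(\theta)|+\sqrt{2np}\Big)+3\sqrt n\,(2\sqrt\gamma)^d.\tag{2.3}$$

*Proof.* We use two standard facts on Hermite expansions [16]. First, averaging over $u$ multiplies the component of degree $l$ by $\theta^l$. Second, let $X,X'$ be jointly Gaussian standard vectors whose cross-covariance has norm $a$. If $f,f'$ have no components of degree below $l$, then $|\mathbb E\langle f(X),f'(X')\rangle|\le a^l\|f\|_2\|f'\|_2$.

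The first fact gives $\psi(\theta)=\sum_la_l\theta^l$. By the second, if each $f_\omega$ has norm at most $1$ and no components of degree below $l$, then$$\mathbb E_{\mathcal G}\big\|\mathbb E_\omega f_\omega(T_\omega\mathcal G)\big\|_F^2\le\mathbb E\|T_\omega T_{\omega'}^\top\|^l\le\gamma^l+p.$$

Hence both $|a_l|$ and $|\sum_{i\ge l}a_i\theta^i|$ are at most $\sqrt{n(\gamma^l+p)}$ for $\theta\in[0,1]$.

Let $D$ be the largest integer with $\gamma^D\ge p$, and put $f(\theta)=\sum_{l\le D}a_l\theta^l$. Then $f(0)=\psi(0)$, and on $[0,1]$

$$|f-\psi|\le\sqrt{2np},\qquad\frac{|f^{(d)}|}{d!}\le\sum_{l\ge d}2^l\sqrt{2n}\,\gamma^{l/2}\le3\sqrt n\,(2\sqrt\gamma)^d.$$

Interpolate $f$ at the points $1-i\kappa/d$, $1\le i\le d$. At $0$, the absolute values of the Lagrange polynomials sum to at most $(d/\kappa)^d$. The interpolation remainder formula gives (2.3). □

We also use standard concentration bounds [17]. The singular values of a $k\times m$ standard Gaussian matrix with $k\le m$ lie within $\sqrt k+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$. Independent uniform unit vectors in $\mathbb R^m$ satisfy $|\langle s,s'\rangle|\le t$, except with probability $2e^{-mt^2/2}$.

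## 3. Main Results

Fix an integer $R\ge1000$ and an $\varepsilon$-cut oracle $g$, where $\exp(-n^{1/(400R)})\le\varepsilon\le1/2$. Throughout, $n$ is sufficiently large in terms of $R$, and constants in exponents are absolute. Put

$$K=\lfloor n^{1/(100R)}\rfloor,\qquad\Lambda=K^R,\qquad\rho=\Lambda^R/n^2,$$

$$w=n^{1600R^2},\qquad\ell=\log_2w,\qquad b=10\lceil\log_2(w/\varepsilon)\rceil .$$

Then $n^{1/101}\le\Lambda\le n^{1/100}$ and $\rho\ge n^{R/200}$.

Let $\varepsilon_j=\rho^j\varepsilon/2$. Let $J$ be the largest $j\ge0$ with $\varepsilon_j\le n^{-2j-10}/w$, or $0$ if there is none. Thus

$$n^J\le(2/\varepsilon)^{200/R},\qquad1/\varepsilon_J\le w\rho\,n^{2J+12}.\tag{3.1}$$

We write $[x]$ for $x$ with each coordinate clipped to $[-2^b,2^b]$ and rounded toward zero to a multiple of $2^{-b}$.

We construct oracles $O_0,\dots,O_J$ with target points $x_0^*,\dots,x_J^*$. Each oracle rounds its argument and returns a rounded vector of norm at most $1$, labelled *regular* or *flagged*. Regular answers of $O_j$ will satisfy (2.1) with $\varepsilon_j$ and $x_j^*$. The whole computation ends as soon as $g$ says "stop". Put $O_0(x)=[g([x])]$, always regular, and $x_0^*=x^*$.

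Level $j\ge1$ has a list $\mathcal L_j$ of at most $2n\ell$ pairs $(g,a)$. Here $g$ is an answer of $O_{j-1}$ that can be recomputed by one call, and $a$ is a rounded point. Define

$$q(x)=\|x\|^2+w\sum_{(g,a)\in\mathcal L_j}\langle g,x-a\rangle^2,\qquad P=I+w\sum_{(g,a)\in\mathcal L_j}gg^\top,\tag{3.2}$$

$$S=\frac14\sum_{i=0}^b2^i(P+4^iI)^{-1}.$$

The eigenvalues $\lambda$ of $P$ lie in $[1,4^b]$. For such $\lambda$, the sum $\sum_i2^i\sqrt\lambda/(\lambda+4^i)$ has a term of size at least $2/5$, and two geometric series bound it by $3$. Hence

$$\tfrac1{10}P^{-1/2}\preceq S\preceq\tfrac34P^{-1/2}.\tag{3.3}$$

Let $\bar x$ minimize $q$. Put $X(y)=\bar x+Sy$ and $x_j^*=X^{-1}(x_{j-1}^*)$. Then

$$\langle Sg,y-x_j^*\rangle=\langle g,X(y)-x_{j-1}^*\rangle,\qquad\|x_j^*\|\le10\,q(x_{j-1}^*)^{1/2}.\tag{3.4}$$

The matrices $P$ and $S$ are never stored. They are applied through Lemma 2.3.

At level $j$ we use the parameters

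$$\delta=\varepsilon_{j-1}/n^2,\qquad\sigma_t=2\varepsilon_j\Lambda^{-t},\qquad\tau_t=\Lambda^{-R}n^{t-R},$$

$$s_t=\Lambda^4K^t,\qquad k_t=\Lambda^{12}K^{-t}.$$

Note that $\sigma_R=2\delta$ and $\tau_0\ge n^{-2R}$.

A *probe* at $y$ calls $O_{j-1}$ at $X(y)+\delta u'$, where $u'$ is a new standard Gaussian vector. If the answer $g$ is regular, the *value* of the probe is $h=Sg$. If it is flagged, $O_j$ at once returns $Sg$ as a flagged answer.

**Algorithm 1.** (The oracle $O_j$ at a point $z$)

Step 0. Set $A_0=\mathbb R^n$ and $A_1=\dots=A_{R+1}=\{0\}$.

Step 1. Begin a *round*. Put

$$L_t=A_t\ominus A_{t+1},\qquad\Delta=\sum_{t=0}^R\sigma_t\Pi_{L_t}.$$

Run the rule of Lemma 2.1 with $(Y,\sigma,\tau)=(A_1,\sigma_0,\tau_0)$. Answer each request $a$ by Step 2 with $c=z+a$. If the rule finishes with $\bar h$, return $\bar h/\|\bar h\|$ as a regular answer, with $0/0:=0$.

Step 2. Set $U_0=\dots=U_R=\{0\}$, and let $U$ denote their sum. Run the rule of Lemma 2.1 with $(U_0,\sigma_0,\tau_0)$. Answer each request $v$ by the value $h$ of a probe at

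$$y=c+v+\Delta\Pi_{U^\perp}u,\tag{3.5}$$

where $u$ is a new standard Gaussian vector. If the rule finishes, pass its vector $\bar h$ to Step 1.

Interrupt the rule whenever $\|\Pi_{L_t\ominus U_t}h\|>\tau_t$ for some $t<R$. Take the least such $t$ and enlarge $U_t$ by this projection. If now $\dim U_t=s_t$, go to Step 3. Otherwise restart the rule, keeping all the $U_l$.

Step 3. The round *ends at depth* $t$. Replace $A_{t+1}$ by $A_{t+1}+U_t$. If $\dim A_{t+1}<k_t$, go to Step 1.

Step 4. In every round that ended at this depth $t$, *mark* the $s_t$ probes that enlarged $U_t$ during the last execution of Step 2. Repeat each of these $k_t$ probes $n^3$ times, with its own $c,v,\Delta,U$ and new $u,u'$. Let $\bar g$ be the average of the repeated answers. Return $S\bar g$ as a flagged answer.

**Remark 3.1.** (1) The random vectors of a call come from a block of the tape. Its address consists of $j$, $[z]$, and the last time that one of $\mathcal L_1,\dots,\mathcal L_j$ changed. So $O_j$ is a fixed function while these lists are unchanged. In Algorithm 1, Gaussian vectors of norm above $n$ are replaced by $0$.

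(2) The chain $A_0\supset A_1\supset\cdots$ stays nested, and $\dim U\le\Lambda^5$. There are at most $2\Lambda^{12}$ rounds, each with $O(\Lambda^{12}\ell)$ executions of Step 2. Each execution makes $O(\Lambda^9\ell)$ probes. Hence there are at most $\sqrt n$ probes before Step 4. We store their rounded values. All subspaces, requests and weights are functions of these values and the tape. By Lemma 2.3, a call of $O_j$ needs $n^{O(1)}$ calls of $O_{j-1}$ and $O(n^{3/2}b)$ working bits at level $j$.

(3) All applications of $S$ and $X$, and all stored vectors, are rounded. In the estimates below the points have norm at most $n^2\varepsilon^{-2}$. Since $2^{-b}\le(\varepsilon/w)^{10}$, rounding changes each vector and each inner product by less than $(\varepsilon/w)^5$. The stated inequalities include these errors.

(4) Nested accuracy certificates were used in [8]. The noise in (3.5) serves to make an unfinished call compressible.

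**Proposition 3.1.** Assume that $\|x_j^*\|\le15^j$ for all $j$, and put $E=5n\varepsilon_J$. Suppose that $O_J$ returns $h$ at a point $y$ with $\|y\|\le n\varepsilon^{-2}$.

(a) If $h$ is regular, then $\langle h,y-x_J^*\rangle\ge\varepsilon_J$.

(b) If $h$ is flagged, it originates from a completed Step 4 of some $O_j$ at a point $z$. Let $a$ be the rounded point $X(z)$, and let $\mu=\langle\bar g,a-x_{j-1}^*\rangle$. Then

$$|\langle h,y-x_J^*\rangle-\mu|\le E,$$

and every answer $g$ averaged in $\bar g$ satisfies $\langle g,a-x_{j-1}^*\rangle\ge-E$.

*Proof.* Every probe of $O_j$ at $z$ calls $O_{j-1}$ within distance $3n\varepsilon_j$ of $X(z)$. Since $\|S\|\le1$, the points of all nested probes satisfy the bound in Remark 3.1(3).

We prove (a) for these nested calls by induction on the level. It is clear at level $0$. In a finished run of the rule in Step 2, no value caused an interruption. So each value $h$ satisfies

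$$|\langle h,\Delta\Pi_{U^\perp}u\rangle|\le n\Big(\sigma_0\sum_{t<R}\tau_t+\sigma_R\Big)\le4n\delta.$$

By (3.4) and the induction hypothesis,

$$\langle h,c+v-x_j^*\rangle\ge\varepsilon_{j-1}-6n\delta.$$

Average these inequalities, and use (2.2) and $\|\Pi_{L_0\ominus U_0}h\|\le\tau_0$. The vector $\bar h$ passed to Step 1 then satisfies

$$\langle\bar h,c-x_j^*\rangle\ge\varepsilon_{j-1}/2+\sigma_0\|\Pi_{L_0}\bar h\|.$$

Average once more, with the weights of Step 1, and apply (2.2) in $A_1$. The final vector $\bar h$ satisfies

$$\langle\bar h,z-x_j^*\rangle>\sigma_0\|\Pi_{L_0}\bar h\|+\sigma_0\|\Pi_{A_1}\bar h\|\ge2\varepsilon_j\|\bar h\|.$$

This proves (a).

For (b), the averaged answers are regular and were obtained within $4n\varepsilon_j$ of $a$. This gives the last assertion. By (3.4), creating a flagged answer at level $i$, or passing one through level $i$, changes its inner product by at most $4n\varepsilon_i$. These errors sum to at most $E$. □

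Next we show that nearly all probes represent their own distributions. Let $g^\circ(x)$ be the answer of $O_{j-1}$ at $x$ if that answer is regular, and $0$ otherwise. For a probe made in Step 2, let $\nu$ be the conditional law of its query point given the earlier probes. Let $x^1,\dots,x^{n^3}$ be its repetitions, which the tape determines even if they are never made. Put

$$\mathcal E=\Big\{g:\ g^\top\Big(4^{-b}I+\sum_lg^\circ(x^l)g^\circ(x^l)^\top\Big)^{-1}g\le1\Big\}.\tag{3.6}$$

The probe, with query point $x^0$, is *typical* if

$$g^\circ(x^0)g^\circ(x^0)^\top\preceq n^3\,\mathbb E_{x\sim\nu}\big[g^\circ(x)g^\circ(x)^\top\mathbf 1\{g^\circ(x)\in\mathcal E\}\big].\tag{3.7}$$

**Proposition 3.2.** Given $O_{j-1}$, $\mathcal L_j$ and $z$, a call that uses a new block of the tape has more than $b$ atypical probes with probability at most $n^{-b}$.

*Proof.* Put $g_l=g^\circ(x^l)$ and $A=4^{-b}I+\sum_{l\ge0}g_lg_l^\top$. Then $g_0\notin\mathcal E$ if and only if $g_0^\top A^{-1}g_0>1/2$. The $g_l$ are exchangeable and $\sum_lg_l^\top A^{-1}g_l\le n$. Hence $\Pr(g_0\notin\mathcal E)\le2/n^2$.

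Let $H$ be the expectation in (3.7). Given the repetitions, $g_0\mathbf 1\{g_0\in\mathcal E\}$ lies almost surely in the range of $H$, and $\mathbb E[\mathbf 1\{g_0\in\mathcal E\}\,g_0^\top H^+g_0]\le n$. By Markov's inequality, each probe is therefore atypical with conditional probability at most $3/n^2$. There are at most $\sqrt n$ probes, so a union bound over sets of $b$ probes finishes the proof. □

We now compress a call that completed Step 4 at depth $t$. For each round that ended at this depth, take $c$, $\Delta$ and the subspaces just before Step 3, and put

$$\sigma=\sigma_{t+1},\qquad Y=U+A_{t+2},\qquad Z=\sum_{l<t}U_l,\qquad B=\big((\Delta^2-\sigma^2I)\Pi_{Y^\perp}\big)^{1/2}.$$

Here $B$ is well defined, because $Y^\perp$ is the sum of the spaces $L_l\ominus U_l$ with $l\le t+1$. With $m=32k_t/K$, the stopping rule in Step 3 gives

$$\dim Y\le m/16,\qquad\dim Z\le2s_t/K,\qquad m\ge\Lambda^{11}.\tag{3.8}$$

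Consider a marked probe of this round, made with request $v$ when the current subspace was $U'\subset U$. Its point (3.5) has the form

$$c+\zeta'+\zeta+\Delta\Pi_{Y^\perp}u,\qquad\zeta'+\zeta=v+\Delta\Pi_{Y\ominus U'}u,\quad\zeta'\in Z,\quad\zeta\in Y\ominus Z.\tag{3.9}$$

For Gaussian $u$, the pair $(\zeta',\zeta)$ is independent of the last term. Moreover,

$$\|\zeta\|\le\sigma_t(1+\|\Pi_Uu\|)+\sigma_{t+2}\|\Pi_{A_{t+2}}u\|.$$

So, except with probability $e^{-\Lambda}$,

$$\|u\|\le n\quad\text{and}\quad\|\zeta\|\le2\sigma\sqrt m/\Lambda.\tag{3.10}$$

**Algorithm 2.** (Compression of a flagged call)

Step 0. Draw one $n\times m$ standard Gaussian matrix $G$, and store the columns of $\sigma SG$ and the point $a=X(z)$. For each round that ended at depth $t$, draw an $n\times\Lambda^3$ standard Gaussian matrix $G'$. Store $X(c)$, the columns of $SBG'$, and the images under $S$ of an orthonormal basis of $Z$. Put $P'=P$.

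Step 1. For each marked probe, perform the following *trial* $nw$ times.

Draw $(\zeta',\zeta)$ as in (3.9). Let $\xi_0$ be the solution of least norm of $\sigma\Pi_YG\xi_0=\zeta$. If (3.10) fails, or if $\Pi_YG:\mathbb R^m\to Y$ has a singular value below $\sqrt m/2$, put $\xi_0=0$ instead. Draw uniform unit vectors $\xi_1\in\ker\Pi_YG$ and $\xi'\in\mathbb R^{\Lambda^3}$, and set $\xi=\xi_0+(1-\|\xi_0\|^2)^{1/2}\xi_1$. Compute $g=g^\circ(x)$ at

$$x=X\big(c+\zeta'+BG'\xi'+\sigma G\xi\big)+(1+2/n)^{1/2}\delta u',\tag{3.11}$$

where $u'$ is a new standard Gaussian vector. *Accept* $g$ if it belongs to the set $\mathcal E$ of this probe and $w\,g^\top P'^{-1}g\ge1$. In that case add $wgg^\top$ to $P'$.

Step 2. The attempt *succeeds* as soon as $\lceil k_t/(4\ell)\rceil$ vectors have been accepted. Then append the pairs $(g,a)$ to $\mathcal L_j$. If the trials run out first, the attempt *fails* and its data are discarded.

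**Remark 3.2.** (1) We always have $\|\xi_0\|\le4/\Lambda$ and $\|\xi\|=1$.

(2) The first term of (3.11) is a linear combination of the stored vectors, and it is computed in that way, with rounded coefficients. For each accepted $g$ we keep only these coefficients and the tape address of $u'$. One call of $O_{j-1}$ then recomputes $g$. This call uses neither $S$ nor any other member of $\mathcal L_j$.

(3) There are $k_t/s_t$ rounds at depth $t$. By (3.8), Step 0 stores at most $36k_t/K$ vectors. This is at most $144\ell/K$ vectors per accepted cut.

(4) Each acceptance at least doubles $\det P'$, while $N$ cuts give $\det P'\le(1+wN)^n$. Hence a list never has more than $2n\ell$ entries.

The following proposition is the central step. It uses no continuity or monotonicity of $O_{j-1}$.

**Proposition 3.3.** If the call has at most $b$ atypical probes, then Algorithm 2 succeeds with probability at least $1/2$.

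*Proof.* We condition on the call and on the function $O_{j-1}$. Let $W$ be the span of the vectors $Sg$ with $g$ accepted. Put $Q=\Pi_{W^\perp}$ if the attempt fails, and $Q=0$ if it succeeds.

Fix a marked probe, and put $\varphi(x)=Sg^\circ(x)\mathbf 1\{g^\circ(x)\in\mathcal E\}$. We claim that

$$\mathbb E\|Q\varphi(x)\|^2\le n^{-5R}\qquad\text{for $x\sim\nu$ independent of the attempt.}\tag{3.12}$$

First let $\tilde x$ be one more trial point for this probe, with the same $G$ and $G'$. The conditional probability of acceptance can only decrease as $P'$ grows. A failed attempt makes $nw$ trials for this probe, and every attempt accepts fewer than $n$ vectors. Hence the probability that the attempt fails and that $\tilde x$ would be accepted is at most $1/w$.

If $\tilde x$ would not be accepted, then either $\varphi(\tilde x)=0$, or $g=g^\circ(\tilde x)$ satisfies $g^\top P'^{-1}g<1/w$. In the second case $g$ is a combination of accepted vectors plus a vector $P^{1/2}e$ with $\|e\|^2<1/w$. By (3.3), $\|QSg\|^2\le1/w$. Therefore

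$$\mathbb E\|Q\varphi(\tilde x)\|^2\le2/w.\tag{3.13}$$

Next we apply Lemma 2.5. Except with probability $e^{-\Lambda}$, the singular values of $\Pi_YG$ are at least $\sqrt m/2$. Condition on such a matrix $\Pi_YG$. Then

$$\mathcal G=(G',\Pi_{Y^\perp}G)$$

is standard Gaussian. It is independent of the data $\omega=(u,\xi',\xi)$ of the extra trial. Put

$$T_\omega\mathcal G=(G'\xi',\Pi_{Y^\perp}G\xi).$$

Then $T_\omega T_\omega^\top=I$. For an independent copy $\hat\omega$,

$$\|T_\omega T_{\hat\omega}^\top\|\le\max\big\{|\langle\xi',\hat\xi'\rangle|,\ 16\Lambda^{-2}+|\langle\xi_1,\hat\xi_1\rangle|\big\}.$$

So we may take $\gamma=1/\Lambda$ and $p=4e^{-\Lambda/2}$.

For $(e',e)\in\mathbb R^n\times Y^\perp$, let

$$M_\omega(e',e)=\mathbb E_{u'}\big[(\varphi\varphi^\top)\big(X(c+\zeta'+\zeta+Be'+\sigma e)+\delta u'\big)\big]$$

if (3.10) holds, and let $M_\omega=0$ otherwise. In the lemma use the matrix $\mathbb E[Q\mid G,G']$. Then $\psi(\theta)$ is the conditional expectation of $\|Q\varphi(x_\theta)\|^2$ restricted to the event (3.10), where

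$$x_\theta=X\Big(c+\zeta'+\zeta+\theta\big(BG'\xi'+\sigma\Pi_{Y^\perp}G\xi\big)+\sqrt{1-\theta^2}\,\Delta\Pi_{Y^\perp}u''\Big)+\delta u'$$

and $u''$ is a new standard Gaussian vector.

Let $\kappa=n^{-R}$ and $1-\kappa\le\theta\le1$. Given the attempt and $\omega$, the point $x_\theta$ is Gaussian. Since $\sigma_0=2\Lambda^R\delta$, its covariance lies between $\delta^2I$ and

$$(\delta^2+2\kappa\sigma_0^2)I\preceq(1+1/n)\delta^2I.$$

On the event (3.10) we have $\sigma\Pi_YG\xi=\zeta$. If also $\|G\|,\|G'\|\le n$, the means of $x_\theta$ and $\tilde x$ differ by at most $2n\kappa\sigma_0$ plus a rounding error. This is less than $\delta/\sqrt n$. Lemma 2.4 gives

$$\sup_{1-\kappa\le\theta\le1}\psi(\theta)\le5\,\mathbb E\big[\|Q\varphi(\tilde x)\|^2\,\big|\,\Pi_YG\big]+\Pr\big(\max\{\|G\|,\|G'\|\}>n\,\big|\,\Pi_YG\big).$$

By (3.13), the right side has expectation at most $11/w$.

Apply (2.3) with $d=1500R$. Then $(d/\kappa)^d\le n^{1501R^2}$ and $(2\sqrt\gamma)^d\le n^{-6R}$. So the integral of $\psi(0)$ over the admissible matrices $\Pi_YG$ is at most $n^{-5R}/2$.

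By (3.9), $x_0$ is independent of the attempt and has the law of the probe before rounding and truncation. Because of the term $\delta u'$, this law is within $1/w$ of $\nu$ in total variation. Adding this error and the two exceptional probabilities $e^{-\Lambda}$ proves (3.12).

For a typical marked probe with answer $g$, (3.7) and (3.12) give $\mathbb E\|QSg\|^2\le n^{3-5R}$. Recall that $\tau_t\ge n^{-2R}$. By Markov's inequality, with probability at least $1/2$,

$$\|QSg\|\le\tau_t/n\quad\text{for all typical marked probes.}\tag{3.14}$$

It remains to show that (3.14) excludes failure. List the marked probes in order of time. Let $h_i$ be their values, and let $e_i$ be the unit vectors that they added to $U_t$. Put $h_i'=\Pi_{A_t}h_i$, with $A_t$ taken at the time of the probe. Then $\langle h_i',e_i\rangle>\tau_t$.

After its probe, $h_i'$ lies in $A_{t+1}+U_t$. This sum becomes part of $A_{t+1}$ when the round ends. Hence $\langle h_i',e_l\rangle=0$ for $l>i$.

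Since $t$ was the least index that could interrupt Step 2, the vector $h_i-h_i'$ is within $\sum_{l<t}\tau_l\le2\tau_t/n$ of the space $Z$ of its round.

Suppose that the attempt fails and (3.14) holds. Then, for every typical probe, $h_i'$ is within $4\tau_t/n$ of the sum of $W$ and all the spaces $Z$. By (3.8), this sum has dimension at most

$$\frac{k_t}{4\ell}+\frac{2k_t}K\le\frac{k_t}{2\ell}.$$

Lemma 2.2 allows at most $k_t/2$ such probes. But there are at least $k_t-b>k_t/2$ of them, a contradiction. □

A cut may enter (3.2) only if $\langle g,a-x_{j-1}^*\rangle$ is small. The algorithm cannot test this, since it does not know the target. It obtains such cuts by random selection.

**Algorithm 3.** (Hybrid projection algorithm with subquadratic memory)

Step 0. Start with empty lists. Choose a power of two $\lambda\in(\varepsilon_J/4,\varepsilon_J/2]$, and put $N=\lceil8\cdot15^{2J}/\varepsilon_J^2\rceil$.

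Step 1. Begin a *stage*. Set $y^0=0$ and compute

$$y^{i+1}=y^i-\lambda O_J(y^i),\qquad0\le i<N.$$

Step 2. Choose uniformly one of the indices with a flagged answer, and recompute the call from which that answer originates. Let $j$ be its level.

Step 3. Apply Algorithm 2 to this call, making up to $b$ independent attempts. On success, empty $\mathcal L_{j+1},\dots,\mathcal L_J$ and go to Step 1. Give up if there was no flagged answer, or if all attempts fail.

**Theorem 3.1.** There are absolute constants $\alpha_0,c_0>0$ with the following property. Let $0<\alpha\le\alpha_0$, let $n$ be sufficiently large in terms of $\alpha$, and let $\exp(-n^\alpha)\le\varepsilon\le1/2$. For every $\varepsilon$-cut oracle, Algorithm 3 with $R=\lfloor1/(400\alpha)\rfloor$ reaches the answer "stop" with probability at least $1-2/n$. In the model of Definition 2.1, it uses at most $n^{2-\alpha}$ bits and at most

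$$n^{c_0/\alpha^2}\,\varepsilon^{-c_0\alpha}$$

queries.

*Proof.* Choose $\alpha_0$ so that $R\ge1000$.

We first count the queries. Each completed stage increases $(|\mathcal L_1|,\dots,|\mathcal L_J|)$ lexicographically. By Remark 3.2(4), there are at most $n^{2J}$ stages. A call of $O_j$ costs $n^{O(j)}$ queries. An attempt of Algorithm 2 makes at most $n^2w$ trials, and Lemma 2.3 performs both acceptance tests with $n^{O(1)}$ calls of $O_{j-1}$. By (3.1), the total number of queries is at most

$$n^{O(J+1)}(N+w)\le n^{O(J+1)}w^3\le n^{O(R^2)}\varepsilon^{-O(1/R)}.\tag{3.15}$$

Next we count the memory. By Remark 3.2, a list needs $O(n\ell^2/K)$ vectors, and at most $\sqrt n$ coefficients for each of its entries. Together with the working memory of the nested calls, this is

$$O\big((J+1)\,b\,(n^2\ell^2/K+n^{3/2}\ell)\big)$$

bits. Since $J\le b=O(n^\alpha)$ and $K\ge n^{4\alpha}/2$, it is at most $n^{2-\alpha}$ for large $n$.

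Finally we prove correctness. We show that, with high probability, every stored pair satisfies

$$|\langle g,a-x_{j-1}^*\rangle|\le3/(n^2w),\qquad(g,a)\in\mathcal L_j.\tag{3.16}$$

Assume this at the beginning of a stage in which "stop" is not reached. Then $q(x_{j-1}^*)\le\|x_{j-1}^*\|^2+1$. By (3.4), $\|x_j^*\|\le15^j$ for all $j$. Also $\|y^i\|\le\lambda N\le n\varepsilon^{-2}$, so Proposition 3.1 applies.

Put $m_i=\langle O_J(y^i),y^i-x_J^*\rangle$. Expanding $\|y^{i+1}-x_J^*\|^2$ and summing gives

$$\frac1N\sum_im_i\le\frac{15^{2J}}{2\lambda N}+\frac\lambda2\le\frac{\varepsilon_J}2.\tag{3.17}$$

Regular indices have $m_i\ge\varepsilon_J$, and flagged indices have $m_i\ge-2E$. Thus at least $N/(22n)$ indices are flagged. If $J=0$, this is impossible and the theorem follows. So let $J\ge1$.

For flagged indices, the numbers $\mu+E$ of Proposition 3.1(b) are nonnegative. By (3.17), their sum is at most $N(\varepsilon_J/2+2E)$. Their mean is therefore at most $n^3\varepsilon_J$. Except with probability $n^{-2J-1}$, the selected call satisfies

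$$\mu\le n^{2J+4}\varepsilon_J.$$

The number $\mu$ is the average of at most $n^4$ numbers $\langle g^\circ(x^l),a-x_{j-1}^*\rangle$, each at least $-E$. So their absolute values sum to at most $2n^{2J+8}\varepsilon_J$. By (3.6) and the Cauchy–Schwarz inequality, every accepted $g$ satisfies

$$|\langle g,a-x_{j-1}^*\rangle|\le2n^{2J+8}\varepsilon_J+2^{-b}\|a-x_{j-1}^*\|\le3/(n^2w).$$

The oracles and targets below level $j$ are unchanged, and the higher lists are emptied. Hence (3.16) is preserved.

The selection therefore fails in some stage with probability at most $1/n$. Each block of the tape is independent of the past, and of the lower-level oracle, when it is first used. By Proposition 3.2 and (3.15), all calls have at most $b$ atypical probes, except with probability $1/(2n)$. By Proposition 3.3, all $b$ attempts fail for such a call in some stage with probability at most $n^{2J}2^{-b}\le1/(2n)$.

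Outside these events the algorithm never gives up. Since the number of stages is bounded, it reaches "stop". □

**Theorem 3.2.** There are absolute constants $\alpha_1,c_1>0$ with the following property. Let $0<\alpha\le\alpha_1$, let $n$ be sufficiently large in terms of $\alpha$, and let $\exp(-n^\alpha)\le\varepsilon\le1/2$. Let $C$ be a known closed convex subset of the unit ball. Suppose that $F$ is $1$-Lipschitz, that $\|F\|\le1$ on $C$, and that (1.2) has a solution.

Then an algorithm with $n^{2-\alpha}$ bits, in the model of Definition 2.1, finds $x\in C$ with $\|r(x)\|\le\varepsilon$ with probability at least $1-2/n$. It uses at most $n^{c_1/\alpha^2}\varepsilon^{-c_1\alpha}$ exact evaluations of $F$.

If $F$ is only continuous and a fixed proximal map $y(\cdot)$ as in Proposition 2.1(b) is available, the same bounds hold for finding $x\in C$ with $\|x-y(x)\|\le\varepsilon$, counting proximal steps.

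*Proof.* Apply Theorem 3.1, with $2\alpha$ and $\varepsilon/16$, to the oracle of Proposition 2.1. □

**Remark 3.3.** The constants are very large, and the algorithm is not meant for computation. We prove no matching lower bound. The exponent of $1/\varepsilon$ in the lower bound of [9] is also of order $\alpha$ at memory $n^{2-\alpha}$, but that bound concerns deterministic algorithms and oracles that change over time. We leave open whether $\varepsilon^{-o(1)}$ queries suffice for a fixed $\alpha>0$, and whether the read-only tape can be avoided.
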